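# When Is Blind Extraction Cheaper Than Blind Separation? Memory, Samples, and the Kurtosis Gap for Weakly Non-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blind signal extraction is motivated by the expectation that recovering $P$ of $N$ sources is cheaper than separating all of them. This paper examines that expectation for prewhitened mixtures of subexponential sources of zero skewness, where $P$ sources have kurtosis $(1+\delta)\lambda$, the others have kurtosis $\lambda$, and $0\le\delta\le1$. We consider one-pass systems whose memory has the size of the $P\times N$ extracting matrix. Up to logarithmic factors in memory and samples, their worst-case optimal sample size for extracting some $P$ sources is $\lambda^{-2}\min\{N^3/P,\ N^2/\delta^2\}$. The lower bound covers arbitrary update rules and uses no complexity conjecture, but requires weak non-Gaussianity: $N^{-K}\le\lambda\le N^{-12}$ with $K$ fixed. In this regime, extraction has a smaller product of memory and samples than separation precisely when $\delta$ exceeds the scale $\sqrt{P/N}$. We also treat repeated passes for identically distributed weak sources, and raise the known one-pass lower bound for a single weak source in a Gaussian background.**

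***Index Terms*—Blind signal extraction, blind signal separation, cumulants, independent component analysis, memory–sample tradeoffs.**

## I. Introduction

Blind signal separation (BSS) recovers all $N$ independent components of a linear mixture, whereas blind signal extraction (BSE) recovers only $P$ of them. Cruces-Alvarez, Cichocki, and Amari [1] connected the two problems by a family of contrasts that is valid for every $1\le P\le N$. Their main theorem assumes a gap between the indexes of the $P$ leading sources and those of the rest. Their motivation was that BSE avoids the expense of BSS when $N$ is large. Each update is indeed cheaper by a factor $N/P$, but the saving is real only if the smaller system does not need correspondingly more data.

Earlier work suggests that it may. Basalyga and Rattray [2] found, by a diffusion analysis, that on-line gradient rules need about $N^3$ samples to learn a symmetric source. Rigorous results for gradient rules appear in [3], [4]. With unrestricted memory, Auddy and Yuan [5] separate all the sources in polynomial time from about $N^2$ samples, and they show that low-degree methods cannot do better. On the other hand, one non-Gaussian source in a Gaussian background can be found from about $N^2$ samples by a smoothed one-unit rule [4]. The exponent 3 could therefore have been a defect of particular algorithms.

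The closest lower bounds for general algorithms are those of Dudeja and Hsu [6], who build on communication arguments such as [7]. For one source of sufficiently small kurtosis $\lambda$ in a Gaussian background, they show that the product of memory, passes, and samples must be about $N^3/\lambda^2$ or more. This leaves room for a factor $N$ between extraction and separation. It also weakens as the memory grows. They obtain the exponent 4 for asymmetric tensor problems, a setting that does not include the cumulant tensor of a mixture.

This paper has two objectives, both in the weakly non-Gaussian regime. The first is to show that finding one of $N$ identically distributed sources already has the full cost $N^4/\lambda^2$. The second is to determine how large a kurtosis gap must be before it reduces that cost, for every $P$.

Section II gives the model. Section III treats identically distributed sources, and Section IV treats a gap. Section V presents a matching algorithm, Section VI combines the bounds, and Section VII concludes. The proofs of the theorems are in the Appendix.

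## II. Signal Model and Notation

The observations are independent copies of $X=AS$. The matrix $A$ is orthogonal, with columns $a_1,\dots,a_N$. The sources $S_j$ are independent, with zero mean, unit variance, zero skewness, and kurtoses $c_j=\mathrm E S_j^4-3$.

A *system* with $s$ bits of memory reads $T$ samples in a fixed order, in $R$ passes. Each new state is an arbitrary measurable function of the old state, the current sample, the time, and a random seed that is not charged to the memory. From the final state and the seed, the system returns at most $N$ unit vectors $\hat u_i$. The global transfer coefficients are $G_{ij}=\hat u_i^Ta_j$. The system *extracts* source $j$ if $G_{ij}^2\ge0.99$ for some $i$.

We call $sRT$ the *cost*. For a rule that updates its whole state with each sample, like the natural gradient rule of [1], this is the operation count up to the word length. It need not be the running time of a system that leaves most of its memory untouched.

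We fix $K\ge12$, write $\ell=\log N$, and take $N$ large. The letter $C$ denotes constants depending only on $K$, and $\tilde O$ hides powers of $\ell$. We use $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for Frobenius norms, $\|\cdot\|_{\rm op}$ for operator norms, and $\|\cdot\|_q$ for $L^q$ norms.

A symmetric tensor $v$ of order four is identified with its multilinear form. Exponents indicate repeated arguments, and $v(x)=v(x^4)$. The matrix $v[B]$ is its contraction with a matrix $B$. The tensor is *traceless* if $v[I]=0$, and $v^\circ$ denotes the orthogonal projection onto traceless tensors. We put
$$\mathcal T_A=\sum_ja_j^{\otimes4},\qquad \mathcal C=\sum_jc_ja_j^{\otimes4}.$$
Let $\mathrm{He}_4(y)=y^4-6y^2+3$. The Hermite tensor $H(x)$ is defined by $\langle H(x),a^{\otimes4}\rangle=\mathrm{He}_4(a^Tx)$ for $|a|=1$. It satisfies $\mathrm EH(X)=\mathcal C$ and, for symmetric $B$,
$$H(x)[B]=(x^TBx-\operatorname{tr}B)(xx^T-I)-2Bxx^T-2xx^TB+2B.\tag{1}$$

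The lower bounds use an ensemble $\mathcal H(\alpha,\delta)$, where $0\le\alpha\le2$ and $0\le\delta\le1$. In it, $A$ is Haar distributed and the sources have the Gram–Charlier densities
$$\frac{e^{-y^2/2}}{\sqrt{2\pi}}\Big(1+\frac{c_j}{24}\mathrm{He}_4(y)\Big),\qquad c_1=(\alpha+\delta)\lambda,\quad c_2=\dots=c_N=\alpha\lambda.$$
The system may know these densities. The *weak regime* is
$$N^{-K}\le\lambda\le N^{-12}.\tag{2}$$

## III. Is One Source Cheaper Than All of Them?

*Theorem 1:* Assume (2) and $N\le s\le sR\le N^3$. Suppose the data follow $\mathcal H(\alpha,0)$ and
$$sRT\le\frac{N^4}{\lambda^2\ell^5}.$$
Then every system has $\max_{i,j}G_{ij}^2\le C\ell/N$ with probability $1-O(N^{-2})$.

A vector drawn at random already attains the order $\ell/N$. Below the stated cost, therefore, the system does essentially no better than guessing, even though it may choose which source to pursue.

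The proof starts from the fact that $\mathcal T_A-\mathcal T_{A'}$ is traceless. The system may learn a good deal about $A$ as a whole, so we do not try to show that the data look Gaussian to it. We compare $A$ with a reflected matrix in which a chosen direction has been replaced by an independent one. The two mixtures produce comparable state sequences as long as the system has not focused on any source. This comparison in turn shows that it is unlikely ever to begin focusing. Stopping a computation at its first significant state is a device familiar from Raz [8].

## IV. The Role of the Kurtosis Gap

If one kurtosis differs from the rest, the matrix $\mathcal C[I]$ used in Cardoso's FOBI method [9] reveals the corresponding direction. The next theorem shows that combining this information with all other statistics gives no gain beyond logarithmic factors.

*Theorem 2:* Assume (2), $R=1$, and $N\le s\le N^3$. Suppose the data follow $\mathcal H(\alpha,\delta)$ and
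$$T\le\frac1{\lambda^2\ell^5}\min\Big\{\frac{N^4}{s},\ \frac{N^2}{\delta^2}\Big\}.$$
Then every system has $\max_{i,j}G_{ij}^2\le C\ell/N$ with probability $1-o(1)$, uniformly in the parameters.

*Remark:* The choice $\alpha=0$, $\delta=1$ gives one source in a Gaussian background. For every memory size up to $N^2$, the theorem requires $N^2/(\lambda^2\ell^5)$ samples. The one-pass bound of [6] has order $N^3/(s\lambda^2)$, so the improvement reaches a factor $N$, up to logarithms.

Here the system can acquire polynomially many bits about $a_1$ itself, and the argument of Section III no longer suffices. We show that this information is effectively quadratic in $a_1$. It is obtained in an auxiliary experiment whose posterior distribution stays spread out. Following the posterior covariance through time is an idea borrowed from stochastic localization [10].

## V. The Extraction Algorithm

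Let $\mathcal M(P,\lambda,\delta)$, with $0\le\delta\le1$, be the class of mixtures of Section II such that $\|S_j\|_q\le Kq$ for all $q\ge2$, $P$ sources have kurtosis $c_*=(1+\delta)\lambda$, and the others have kurtosis $\lambda$. We call the first group *distinguished*. The three parameters are known.

Put $\varepsilon=\ell^{-10}$, $p=\lceil P\ell^{22}\rceil$, and $d=\lceil\ell^6\rceil$. At each iteration, $\hat{\mathcal C}$ is the average of $H(X)$ over a fresh batch. Only its required contractions are accumulated, by means of (1).

1. *Choice of outputs.* Draw a $p\times N$ matrix $U$ with independent $\mathcal N(0,1/p)$ entries. If $\delta>\min\{\varepsilon,\sqrt{P/N}\}$, repeat $\lceil\ell\rceil$ times
$$U\leftarrow U(\hat{\mathcal C}[I]-\lambda I)/(\delta\lambda).$$
2. *Compressed cumulant slices.* Draw independent standard Gaussian $p\times N$ matrices $V_1,\dots,V_d$. Repeat $\lceil\ell\rceil$ times
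$$V_i\leftarrow U\hat{\mathcal C}[U^TV_i]/c_*.$$
Afterwards write $\hat M_i=\hat{\mathcal C}[U^TV_i]/c_*$.
3. *Parallel trials.* In each of $\lceil P\ell^2\rceil$ trials, draw $\omega\sim\mathcal N(0,I_d/d)$ and a uniform unit vector $y$. Repeat $y\leftarrow\sum_i\omega_i\hat M_iy$, with normalization, $\lceil\ell^3\rceil$ times.
4. *Validation.* Keep $y$ if $d^{-1}\sum_i(y^T\hat M_iy)^2\ge1-1/(2\ell)$ and $|y^Ty'|\le1/2$ for every $y'$ already kept.

Random contraction after a spectral step is used in [5], [11], and power iteration with fresh noise is analyzed in [12]. Step 2 makes these ideas usable with $\tilde O(NP)$ memory.

*Theorem 3:* Let $1\le P\le N$ and $N^{-K}\le\lambda\le1$. On every mixture in $\mathcal M(P,\lambda,\delta)$, the algorithm extracts at least $P$ sources with probability $1-o(1)$. It uses one pass, $\tilde O(NP)$ bits, $\tilde O(NP)$ operations per sample on average, and
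$$T=\tilde O\big(\lambda^{-2}\min\{N^3/P,\ N^2/\delta^2\}\big)$$
samples. If $\delta^2>P/N$, the extracted sources are the distinguished ones.

## VI. The Cost From Extraction to Separation

*Corollary 1:* Assume (2). Give the system one pass and $s=NP\ell^a$ bits, where $a$ is a sufficiently large fixed constant. The least sample size that permits extraction of $P$ sources with probability at least $1/2$ on every member of $\mathcal M(P,\lambda,\delta)$ is, up to powers of $\ell$,
$$\lambda^{-2}\min\{N^3/P,\ N^2/\delta^2\}.\tag{3}$$

*Proof:* Theorem 3 gives the upper bound.

For $P\le N/2$, take $\mathcal H(1,\delta)$ in dimension $N-P+1$. Append $P-1$ distinguished sources on known coordinates, generated from the seed. A successful system must extract a source of the hidden block. Restricting its output to that block and normalizing can only increase the corresponding coefficient, so Theorem 2 applies.

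For $P>N/2$, take $\mathcal H(1+\delta,0)$ in dimension $P$ and append $N-P<P$ known sources of kurtosis $\lambda$. Theorem 1 then gives the order $N^2/\lambda^2$, which agrees with (3). In both cases the hidden dimension is at least $N/2$, so (2) holds there with $K+1$ in place of $K$. ∎

**TABLE I. Optimal resources under the assumptions of Corollary 1, up to logarithms**

| Problem | Samples | Cost |
|---|---|---|
| Separation, $P=N$ | $N^2/\lambda^2$ | $N^4/\lambda^2$ |
| Extraction, $\delta^2\le P/N$ | $N^3/(P\lambda^2)$ | $N^4/\lambda^2$ |
| Extraction, $\delta^2>P/N$ | $N^2/(\delta\lambda)^2$ | $PN^3/(\delta\lambda)^2$ |

## VII. Conclusion

For two classes of weakly non-Gaussian sources, we have determined the optimal sample size of a one-pass extracting system along the whole range from $P=1$ to $P=N$. Any positive gap makes the contrasts of [1] select the leading sources. A reduction in cost requires a relative gap above $\sqrt{P/N}$. Below that scale, the factor $N/P$ saved on each sample is lost through the need for $N/P$ times as many samples.

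The lower bounds are proved only under (2), and Theorem 2 only for one pass. Whether (3) remains a lower bound for a fixed source distribution and subquadratic memory is not settled here.

## Appendix

### A. Reduction to a Linear Model

In Appendices A–C we fix the seed; all estimates are uniform in it. Divide the data into $m$ blocks of $n=N^8$ samples, padding with samples that the system ignores, and put $\tau=\lambda^2mn$. The hypotheses of Theorems 1 and 2 then hold with $\tau$ in place of $\lambda^2T$, up to a factor 2. In particular, $\tau\le N^3$ and $mR\le N^{2K+5}$.

Let $\mathrm P_0,\mathrm E_0$ refer to standard Gaussian samples. Let $\tilde H(x)$ be $H(x)1\{|x|^2\le2N\}$ minus its Gaussian mean, so that $\|\tilde H\|\le CN^2$. For a block, put $Z=(\lambda/24)\sum_{i\le n}\tilde H(x_i)$. Since $\mathrm E_0\langle B,H\rangle^2=24\|B\|^2$ for symmetric tensors $B$,
$$\mathrm E_0Z=0,\qquad\|Z\|\le CN^{-2},\qquad\mathrm E_0\langle B,Z\rangle^2\le(\tau/m)\|B\|^2.\tag{4}$$
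For $\|\Theta\|\le N$, let $\mathrm P_\Theta$ make the blocks independent, with density $1+\langle\Theta,Z\rangle=1+O(1/N)$ relative to $\mathrm P_0$.

The true relative density of a block is $\prod_{i,j}(1+c_j\mathrm{He}_4(a_j^Tx_i)/24)$. Its factors are independent under $\mathrm P_0$, so the terms of order at least two in its expansion have total squared $L^2$ norm at most $(nN\lambda^2)^2$. Its linear term equals $\langle\Theta,Z\rangle$, where
$$\Theta=\alpha\mathcal T_A+\delta a_1^{\otimes4},$$
up to a squared error $n\lambda^2e^{-N/C}$. Relative entropy is at most the $\chi^2$ divergence and adds over blocks. Hence the relative entropy of the true data with respect to $\mathrm P_\Theta$ is at most $C\tau(nN^2\lambda^2+e^{-N/C})\le CN^{-11}$. At a cost $O(N^{-5})$ in probability, we may work under $\mathrm P_\Theta$.

Call the state at the end of a block a *message*, and the sequence of all $mR$ messages the *transcript*. The data that produce a given prefix $\pi$ of the transcript form a product set $\prod_tE_t(\pi)$, because each message constrains only one block. With $v_t=v_t(\pi)=\mathrm E_0[Z\mid E_t(\pi)]$,
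$$\mathrm P_\Theta(\pi)=\mathrm P_0(\pi)\prod_{t\le m}(1+\langle\Theta,v_t\rangle).\tag{5}$$

Call $\pi$ *regular* if $\mathrm P_0(E_t)\ge4^{-sR}$ for all $t$. Prefixes of a regular transcript are regular. When all blocks except block $t$ are fixed, the transcript is determined by the $R$ messages of that block, so it takes at most $2^{sR}$ values. It is therefore irregular with probability at most $2m2^{-sR}$.

For $\|B\|=1$ and $\mu=\lambda^{-1}\sqrt{sR/n}$, each summand of $\mu\langle B,Z\rangle$ is $o(1)$, so $\mathrm E_0e^{\mu\langle B,Z\rangle}\le e^{sR}$. For regular $\pi$, Jensen's inequality gives $\mu\langle B,v_t\rangle\le3sR$. Thus
$$\|v_t\|^2\le9sR\,\tau/m.\tag{6}$$

### B. Proof of Theorem 1

We prove a statement that also serves for Theorem 2. Let $u$ be zero or a fixed unit vector, and let $N'=\dim u^\perp$.

*Lemma 1:*

(a) If $v$ is traceless, $y$ is uniform on the unit sphere of $u^\perp$, and $q\ge2$, then
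$$\Big\|\max_{|\eta|\le4/\sqrt N}|v(y+\eta u)|\Big\|_q\le Cq^2\|v\|/N^2.$$

(b) Let $\xi$ be uniform on the unit sphere of $\mathbb R^{N'}$. Let $\phi(\xi)=\sum\phi_{i_1\dots i_k}\xi_{i_1}\cdots\xi_{i_k}$, with $k\le8$ and vector coefficients of norm at most $\beta$. Then $\mathrm E|\phi|^4\le C\beta^4$.

*Proof:* (a) Expand into the terms $\eta^{4-k}v(y^k,u^{4-k})$. Since $v$ is traceless, a trace over $u^\perp$ equals minus a contraction with $(u,u)$. All iterated traces therefore have norm at most $\|v\|$. For $g$ standard Gaussian in $u^\perp$, the Hermite expansion gives $\|v(g^k,u^{4-k})\|_2\le C\|v\|$. By Gaussian hypercontractivity, the $L^q$ norm is larger by at most a factor $q^{k/2}$. Write $g=|g|y$ with independent factors, and divide by $\||g|^k\|_q\ge N^{k/2}/C$.

(b) A monomial of degree $4k$ has zero mean unless every index occurs an even number of times. At most $CN^{2k}$ index sequences have this property, and each mean is at most $CN^{-2k}$. ∎

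Define the vector-valued form $f_\pi=(v_t^\circ)_{t\le m}$, and put $\beta=C_1\ell^{-1/2}$ with $C_1$ a large constant.

*Lemma 2:* Let the columns $a_j$ of $A$ be a Haar orthonormal basis of $u^\perp$. Let $\Theta_A=\Theta_*+\alpha\mathcal T_A$, where $\Theta_*$ is fixed and $\|\Theta_*\|\le3$. Under $\mathrm P_{\Theta_A}$, with probability $1-O(N^{-2})$, the complete transcript satisfies $(\hat u_i^Ta_j)^2\le C_1\ell/N$ for all $i,j$, and
$$|f_\pi(x_1,x_2,x_3,x_4)|\le C\beta\quad\text{for all }x_1,\dots,x_4\in\{a_j\}_j\cup\{u/\sqrt N\}.\tag{7}$$

*Proof:* Let $\mathcal B_\pi$ consist of the unit vectors $y\in u^\perp$ with $\max_{|\eta|\le4/\sqrt N}|f_\pi(y+\eta u)|>\beta$. When $\pi$ is complete, add the caps $(\hat u_i^Ty)^2>C_1\ell/N$. Apply Lemma 1(a) with $q=(2K+19)\ell$, followed by Minkowski's inequality, (6), and Markov's inequality. Together with the Gaussian bound for caps, this shows that $\mathcal B_\pi$ has uniform measure at most $N^{-2K-18}$ whenever $\pi$ is regular.

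Let $\mathcal S$ be the set of normalized nonzero signed sums of at most four coordinate vectors of $\mathbb R^{N'}$, with repetitions allowed. It has $O(N^4)$ elements. Stop at the first prefix for which $A\theta\in\mathcal B_\pi$ for some $\theta\in\mathcal S$.

The empty prefix has $f_\pi=0$, and each message changes one $v_t$ by at most $CN^{-2}$. At the stopping prefix, or at the end if there is no stop, we thus have $|f_\pi(A\theta+\eta u)|\le2\beta$ for all $\theta\in\mathcal S$ and $|\eta|\le4/\sqrt N$. If that prefix is regular, (6) also gives $|f_\pi(\eta u)|\le\beta$. Polarization then yields (7). It remains to show that a regular stop is improbable.

*1) Reflection.* Fix $\theta\in\mathcal S$. Let $\mathcal F_A$ be the set of regular stopping prefixes with $A\theta\in\mathcal B_\pi$. No member of this set is a proper prefix of another. Draw an independent uniform unit vector $\xi\in\mathbb R^{N'}$ and set
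$$w=\theta-\xi,\qquad\rho=2/|w|^2,\qquad A'=A(I-\rho ww^T).$$
Then $A'$ is Haar and independent of $\xi$. Hence $A\theta=A'\xi$ is uniform and independent of $A'$.

Since $\mathcal T_A-\mathcal T_{A'}$ is traceless,
$$Q:=\sum_t\langle\Theta_A-\Theta_{A'},v_t\rangle^2=\alpha^2\Big|\sum_{k=1}^4\binom4k(-\rho)^k\sum_jw_j^k\,f_\pi\big(a_j^{4-k},(Aw)^k\big)\Big|^2.$$
Fix $A$ and $\pi\in\mathcal F_A$. By (7), each inner sum is a homogeneous polynomial of degree $2k$ in $w$ with coefficients of norm at most $C\beta$. Substitute $w=\theta-\xi$ and use $\sum_j|\theta_j|\le2$. Lemma 1(b) bounds its second moment by $C\beta^2$. The event $\theta^T\xi\le0$ has probability $1/2$ and implies $\rho\le1$. Since $\beta\to0$, it follows that $\mathrm P_\xi(Q\le1)\ge1/4$. With $\mathcal F_{A,\xi}=\{\pi\in\mathcal F_A:Q\le1\}$, we obtain
$$\mathrm E\,\mathrm P_{\Theta_A}(\mathcal F_A)\le4\,\mathrm E\,\mathrm P_{\Theta_A}(\mathcal F_{A,\xi}).\tag{8}$$

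*2) Change of measure.* The tensor $\Theta''=2\Theta_A-\Theta_{A'}$ has norm at most $N$, so it also defines a probability law. Apply $y^2=(y-x)(y+x)+x^2$ to each factor of (5). This gives
$$\mathrm P_{\Theta_A}(\pi)^2\le e^{2Q}\,\mathrm P_{\Theta_{A'}}(\pi)\,\mathrm P_{\Theta''}(\pi).$$
The prefixes in $\mathcal F_{A,\xi}$ describe disjoint events. By the Cauchy–Schwarz inequality,
$$\mathrm P_{\Theta_A}(\mathcal F_{A,\xi})\le e\,\mathrm P_{\Theta_{A'}}(\mathcal F_{A,\xi})^{1/2}.\tag{9}$$

*3) Independence.* A transcript generated under $\Theta_{A'}$ is independent of $A\theta$. A union bound over its regular prefixes gives
$$\mathrm E\,\mathrm P_{\Theta_{A'}}(\mathcal F_{A,\xi})\le mR\,N^{-2K-18}\le N^{-13}.$$
Combine this with (8), (9), and Jensen's inequality, and sum over $\theta\in\mathcal S$. ∎

Theorem 1 is the case $u=0$, $\Theta_*=0$.

### C. Proof of Theorem 2

Write $u=a_1$. Conditionally on $u$, Lemma 2 applies with $\Theta_*=(\alpha+\delta)u^{\otimes4}$. It proves the assertion for all sources $j\ge2$, so only $u$ remains.

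*1) A reference basis.* Draw $b=\sum_{j\ge2}\xi_ja_j$, with $\xi$ an independent uniform unit vector. Let $A'$ be the image of $A$ under the reflection that exchanges $u$ and $b$. As above, $A'$ is Haar and independent of $\xi$. Given $A'$, the vector $u$ is uniform on the unit sphere of $b^\perp$. With $u_j=u^Ta_j'=\xi_j$, we have
$$a_1'=b,\qquad a_j=a_j'-u_j(u-b)\quad(j\ge2).\tag{10}$$

For a tensor $v$ and $1\le k\le4$, $0\le i\le k$, define tensors of order $i$ and a weighted sum of their squared norms:
$$B_j^{k,i}=v^\circ\big((a_j')^{4-k},b^{k-i},\cdot,\dots,\cdot\big),\qquad\Xi(v)=\sum_{k,i}N^{-1-i}\sum_{j\ge2}\|B_j^{k,i}\|^2.$$
The sum over $j$ contains at most $N^{1+i}$ squared entries of $v^\circ$ in the basis $A'$.

Given $A$ and the transcript, $\xi$ is still uniform. Expand an entry of $f_\pi$ in the basis $A'$ using $a_j'=a_j+(\sqrt N\xi_j)(u/\sqrt N)-\xi_jb$. On the event (7), each term is a polynomial as in Lemma 1(b), multiplied by at most four factors of size at most $|\sqrt N\xi_j|$. Each entry therefore has second moment at most $C\beta^2$. By Markov's inequality,
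$$\mathrm P\Big(\sum_t\Xi(v_t)>\beta\Big)=o(1).\tag{11}$$

From now on we regard $\Theta=\Theta(u)$ as a function of $u$ for given $A'$. By (10) and tracelessness,
$$\langle\Theta(u),v\rangle=\text{const}+\tilde v(u)+\alpha r_v(u),$$
$$\tilde v=\alpha v^\circ+\delta v,\qquad r_v(u)=\sum_{j\ge2}v^\circ\big(a_j'-u_j(u-b)\big).$$

*2) Quadratic approximation.* Call a probability measure $\nu$ on the unit sphere of $b^\perp$ *diffuse* if it has an even smooth density $e^F$ with $F''\le N/2$ along all unit-speed great circles. The Ricci curvature of this sphere is $N-3$. The Bakry–Émery criterion [13] therefore gives
$$\operatorname{Var}_\nu\phi\le\frac4N\mathrm E_\nu|\nabla\phi|^2,\qquad\nu(|e^Tu|>x)\le2e^{-Nx^2/8}\quad(|e|=1).\tag{12}$$
The Euclidean gradient may be used in (12), since it dominates the tangential one. For fixed $q\ge2$ and every linear map $L$, it follows that $\||Lu|\|_q\le C_q\|L\|/\sqrt N$.

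*Lemma 3:* If $\nu$ is diffuse and $\Sigma=\mathrm E_\nu uu^T$, then
$$\operatorname{Var}_\nu\big(\langle\Theta(u),v\rangle-6u^T\tilde v[\Sigma]u\big)\le C\big(\|v\|^2/N^4+\Xi(v)\big).$$

*Proof:* Consider first $\tilde v(u)-6u^T\tilde v[\Sigma]u$. Its first and third derivatives are odd, and its second derivative is $12\tilde v[uu^T-\Sigma]$. All three have mean zero. Four successive applications of (12), in the manner of [14], bound its variance by $C\|v\|^2/N^4$.

Up to a constant, $r_v$ is a fixed linear combination of the functions $\sum_ju_j^kB_j(u^i)$, where $B_j=B_j^{k,i}$. Put $W=\sum_j\|B_j\|^2$. By (12), it suffices to bound by $CN^{-i}W$ the mean square of each of the two parts of the gradient,
$$\sum_ju_j^{k-1}B_j(u^i)\,a_j'\qquad\text{and, if }i\ge1,\qquad\sum_ju_j^kB_j(u^{i-1},\cdot).$$
In Hölder's inequality, each factor $u_j$ contributes $CN^{-1/2}$. A contraction of $B_j$ with at least one copy of $u$ contributes $C\|B_j\|N^{-1/2}$, because $|u|=1$ in the other arguments.

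For the first part, orthogonality of the $a_j'$ gives $CN^{-k}W$ if $i\ge1$, and $CW$ if $i=0$. For the second part, the triangle and Cauchy–Schwarz inequalities give $CN^{-k}W$ if $i\ge2$, and $CN^{1-k}W$ if $i=1$. These bounds suffice unless $k=i=1$. In that case the second part is a linear map of $u$ with squared Frobenius norm $W$, which gives $CW/N$. ∎

*3) An auxiliary experiment.* Since $R=1$, message $t$ has conditional density $1+\langle\Theta(u),v_t\rangle$ relative to its conditional law under $\mathrm P_0$. Given the preceding messages, (4), Jensen's inequality, and (6) imply
$$\mathrm E_0v_t=0,\qquad\mathrm E_0\langle B,v_t\rangle^2\le\frac\tau m\|B\|^2,\qquad\mathrm E_0\|v_t\|^2\le\frac{10s\tau}m.\tag{13}$$
For the last bound, note that the messages of conditional probability below $4^{-s}$ have total probability at most $2^{-s}$.

Define an auxiliary law $\mathrm P'$, with the same distribution of $(A',u)$, as follows. Start from the uniform measure $\nu_1$. Given $\nu_t$, put $\Sigma_t=\mathrm E_{\nu_t}uu^T$ and
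$$L_t(v)=6\tilde v[\Sigma_t],\qquad g_t(u)=\langle\mathrm E_{\nu_t}\Theta,v_t\rangle+\langle L_t(v_t),uu^T-\Sigma_t\rangle.$$
Draw message $t$ with relative density $1+g_t(u)$, and set $\nu_{t+1}\propto(1+g_t)\nu_t$. This is a valid density, because $g_t$ is linear in $v_t$ and $|g_t|\le C/N$. Under $\mathrm P'$, the measure $\nu_t$ is the posterior of $u$ given $A'$ and the first $t-1$ messages. It is even.

Let $\kappa=1/N+\delta/\sqrt N$. The hypotheses give $\tau\kappa^2=o(N)$. In both experiments, stop after the first message $t$ at which one of the following conditions fails:

- (i) $\nu_{t+1}$ is diffuse;
- (ii) $\|\Sigma_{t+1}-\Sigma_1\|\le\kappa$;
- (iii) $\sum_{i\le t}\Xi(v_i)\le\beta$.

This rule depends only on $A'$ and the messages. All sums below end at the stop, or at $m$ if there is none.

For each term of these sums, $\|\Sigma_t-I/N\|\le\kappa+2/N$ and $\|\Sigma_t\|\le2/\sqrt N$. Since $v^\circ[I]=0$,
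$$\|L_t(v)\|\le C\kappa\|v\|.\tag{14}$$

*4) The stopped experiments are close.* By the chain rule, their relative entropy, with $\mathrm P'$ as first argument, is at most
$$2\,\mathrm E'\sum_t\mathrm E_0\,\mathrm E_{\nu_t}\big(\langle\Theta(u),v_t\rangle-g_t(u)\big)^2,$$
where $\mathrm E_0$ averages over message $t$ alone. The difference has $\nu_t$-mean zero, so Lemma 3 applies. Message probabilities under $\mathrm P_0$ and $\mathrm P'$ agree within a factor 2. Condition (iii) is overshot by at most $\Xi(v_t)\le CN^{-4}$. Using (13), the relative entropy is at most $C(\tau s/N^4+\beta)=o(1)$. Hence the two joint laws of $A'$, $u$, and the stopped transcript differ by $o(1)$ in total variation.

*5) Condition (ii) rarely fails under $\mathrm P'$.* The matrices $\Sigma_t$ form a martingale, and Bayes' rule gives
$$\Sigma_{t+1}-\Sigma_t=\frac{\mathrm E_{\nu_t}\big[(uu^T-\Sigma_t)\langle L_t(v_t),uu^T-\Sigma_t\rangle\big]}{1+\mathrm E_{\nu_t}g_t}.$$
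By (12), $\operatorname{Var}_{\nu_t}(u^TBu)\le C\|B\|^2/N^2$. With (14), the increment has norm at most $C\kappa\|v_t\|/N^2$. The expected squared displacement at the stop is thus at most $C\kappa^2\tau s/N^4=o(\kappa^2)$, and Markov's inequality applies.

*6) Condition (i) rarely fails under $\mathrm P'$.* Condition on $A'$ and on the true value $u_*$. For unit $e$, put $z_t(e)=e^TL_t(v_t)e$. Then $|z_t(e)|\le CN^{-2}$. By (13) and (14), the conditional second moments of $z_t(e)$ sum to at most $C\tau\kappa^2=o(N)$. Moreover, $z_t(e)/(1+g_t(u_*))$ is a martingale difference.

Freedman's inequality [15] concerns a martingale with increments bounded by $a$ and total conditional variance at most $V$. Such a martingale ever exceeds $x$ in modulus with probability at most $2\exp(-x^2/(2V+2ax))$. Apply it to the martingale above and to the compensated sum of $z_t(e)^2$. For fixed $e$, outside probability $4e^{-10N}$, the following bounds hold at all times even with their right sides halved:
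$$\Big|\sum_t\frac{z_t(e)}{1+g_t(u_*)}\Big|\le\frac N{16},\qquad\Big(\sum_tz_t(e)^2\Big)^{1/2}\le\frac{\sqrt N}8.\tag{15}$$
Both left sides are norms of quadratic forms in $e$. Each supremum is therefore at most twice the maximum over a $1/4$-net, which can be chosen with at most $9^N$ points. Thus (15) holds for all unit $e$ with probability $1-o(1)$.

The log density of the posterior is $F=\sum_t\log(1+g_t)$ plus a constant. Along the great circle through $u$ with unit tangent $e$, we have $g_t''=2z_t(e)-2z_t(u)$. Dropping the negative squared terms gives
$$F''\le4\sup_{|e|=1}\Big|\sum_t\frac{z_t(e)}{1+g_t(u)}\Big|.$$
The reciprocals at $u$ and $u_*$ differ by at most $2|z_t(u)-z_t(u_*)|$. By (15) and the Cauchy–Schwarz inequality, $F''\le4(N/16+N/16)=N/2$, as required.

*7) Conclusion.* By (11) and step 4, condition (iii) also causes a stop with $\mathrm P'$-probability $o(1)$. Hence, with $\mathrm P'$-probability $1-o(1)$, the transcript is complete and the final posterior is diffuse. The outputs are functions of the transcript, so (12) gives $\max_i(\hat u_i^Tu)^2\le C\ell/N$ with probability $1-o(1)$. Step 4 transfers this event to the original experiment. ∎

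### D. Proof of Theorem 3

*1) Sampling errors.* We use Rio's inequality [16]: for $q\ge2$, if $\mathrm E[Y\mid X]=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$.

In source coordinates, the entries of $H(X)$ are products of Hermite polynomials of distinct sources. All factors are centered except $\mathrm{He}_4$, whose mean is accounted for by $\mathcal C$. For a fixed tensor $B$, the variable $\langle B,H(X)-\mathcal C\rangle$ is therefore a sum of terms $h_I$, indexed by sets of at most four sources and centered in each of their variables. These satisfy $\sum_I\|h_I\|_q^2\le Cq^8\|B\|^2$.

Apply Rio's inequality over the samples, and then four times more, grouping by the largest remaining index. With $q=10\ell$, a batch of size $n$ satisfies
$$|\langle B,\hat{\mathcal C}-\mathcal C\rangle|\le C\ell^7\|B\|/\sqrt n\tag{16}$$
outside probability $N^{-10}$. We use (16) for $\tilde O(N^2)$ tensors, each fixed before its batch is drawn, so we may assume it for all of them.

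We also need an operator-norm bound. For independent centered $N\times N$ matrices $W_i$, Tropp [17] gives
$$\mathrm E\Big\|\sum W_i\Big\|_{\rm op}^2\le C\ell\Big\|\sum\mathrm E(W_iW_i^T+W_i^TW_i)\Big\|_{\rm op}+C\ell^2\,\mathrm E\max_i\|W_i\|_{\rm op}^2.$$
By (1), $H(x)[I]=(|x|^2-N-4)xx^T-(|x|^2-N-2)I$. Rio's inequality gives $\||X|^2-N\|_q\le Cq^3\sqrt N$ and $\|e^TX\|_q\le Cq^2$ for unit $e$. Let $Q_1,Q_2$ be fixed orthogonal projectors of rank at most $k$, and let $N\le n\le N^C$. By Hölder's inequality, the two terms in Tropp's bound for the projected batch average are $\tilde O(Nk/n)$ and $\tilde O(Nk^2/n^2)$. Therefore
$$\mathrm E\|Q_1(\hat{\mathcal C}-\mathcal C)[I]Q_2\|_{\rm op}^2=\tilde O(Nk/n).\tag{17}$$

*2) Choice of outputs.* Let $\Pi=(\mathcal C[I]-\lambda I)/(\delta\lambda)$ when $\delta>0$. This is the projector onto the distinguished directions. With probability $1-o(1)$, the initial matrix $U_0$ satisfies
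$$\big||U_0a_j|-1\big|\le\varepsilon\ \text{ for all }j,\qquad\|U_0\|_{\rm op}\le2\sqrt{N/P},\qquad\|U_0\Pi\|_{\rm op}\le3/2.$$

If the iteration in step 1 is skipped, let $\mathcal J$ contain all the sources. Otherwise let $\mathcal J$ be the distinguished set, and use batches of size $\ell^CN^2/(\delta\lambda)^2$. Apply (17) once with $Q_1=Q_2=I$, and once with the row projector of $U_i$ and $\Pi$. By Markov's inequality, with probability $1-o(1)$ every iteration satisfies
$$\|U_{i+1}-U_i\Pi\|_{\rm op}\le\varepsilon\|U_i\|_{\rm op},\qquad\|(U_{i+1}-U_i)\Pi\|_{\rm op}\le\varepsilon\sqrt{P/N}\,\|U_i\|_{\rm op}.$$
Thus $\|U_i\|_{\rm op}\le3\sqrt{N/P}$ throughout, and $U_i\Pi$ moves by $O(\ell\varepsilon)$ in total. The norm $x_i$ of $U_i(I-\Pi)$ satisfies $x_{i+1}\le\varepsilon(2+x_i)$, so it ends below $3\varepsilon$.

In either case, with $J=|\mathcal J|$ and $g_j=Ua_j$,
$$\|U\|_{\rm op}\le2\sqrt{J/P},\qquad|g_j|=1_{\mathcal J}(j)+O(\ell\varepsilon),\qquad|c_j/c_*-1|\le\varepsilon\ \ (j\in\mathcal J).$$
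All later batches have size $n=\ell^CNJ^2/(P\lambda^2)$, with $C$ sufficiently large.

*3) Compressed slices.* Without noise, step 2 of the algorithm is the self-adjoint map
$$V\mapsto\sum_j(c_j/c_*)(g_j^TVa_j)\,g_ja_j^T.$$
The matrices $E_j=g_ja_j^T/|g_j|$, for $g_j\ne0$, are orthonormal eigenvectors. Those with $j\in\mathcal J$ have eigenvalues $1+O(\ell\varepsilon)$. All other eigenvalues lie in $[0,\varepsilon]$. By (16), the noise in each coordinate of a complete eigenbasis is at most $\varepsilon\|V\|/\sqrt{Np}$.

Initially, with high probability, $\|V\|\le2\sqrt{Np}$ and the independent standard Gaussian coordinates $\zeta_j=\langle V,E_j\rangle$ are $O(\sqrt\ell)$. Then $\|V\|\le3\sqrt{Np}$ throughout. The coordinates in $\mathcal J$ move by $O(\ell^3\varepsilon)$ in total, and each other coordinate ends as $O(\varepsilon)$. The joint norm $x$ of the other coordinates satisfies $x'\le2\varepsilon x+C\varepsilon\sqrt{J\ell}$. Hence, at the end, $\|V_i\|\le C\sqrt{J\ell}$ and
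$$M_i:=\mathcal C[U^TV_i]/c_*=\sum_jz_{ij}a_ja_j^T,\qquad z_{ij}=\zeta_{ij}1_{\mathcal J}(j)+O(\ell^{-7}).$$
By concentration of sums of Gaussian products, with probability $1-o(1)$,
$$\Gamma_{jk}:=\frac1d\sum_iz_{ij}z_{ik}=1\{j=k\in\mathcal J\}+O(\ell^{-2})\quad\text{for all }j,k.\tag{18}$$
We have $\|U^TV_i\|\le CJ\sqrt{\ell/P}$, and all trials have $|\omega|\le2$ with high probability. By (16), every matrix–vector product in steps 3 and 4 then has error at most $\varepsilon/\sqrt N$ in each source coordinate.

*4) Parallel trials.* The eigenvalues $\sigma_j=\sum_i\omega_iz_{ij}$ of a trial are centered Gaussian with covariance $\Gamma$. Put $h=\sqrt{2\log(8J)}$ and fix $j\in\mathcal J$. By (18), the event $\sigma_j\in[h+1/h,\,h+2/h]$ has probability at least $1/(CJh)$.

Given such a value of $\sigma_j$, every other $\sigma_k$ has mean $O(h\ell^{-2})$ and variance at most $\Gamma_{kk}$. The probability that $|\sigma_k|>h$ is at most $3/(8J)$ for $k\in\mathcal J$, and at most $e^{-\ell^2/C}$ otherwise. Independently, the initial vector has $|a_j^Ty|\ge1/(2\sqrt N)$ with probability at least $1/2$. So, with probability at least $1/(CJ\sqrt\ell)$, the trial has $\sigma_j$ in the stated interval, all other $|\sigma_k|\le h$, and such an initial vector. Call this trial *favorable to $j$*.

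In a favorable trial, let $r$ be the tangent of the angle between the lines of $y$ and $a_j$. While $r\le2\sqrt N$,
$$r'\le\frac{(h+\varepsilon)r+\varepsilon}{h+1/h-3\varepsilon}\le\Big(1-\frac1{C\ell}\Big)r+\varepsilon.$$
The condition on $r$ is preserved, and after $\lceil\ell^3\rceil$ iterations $r=O(\ell\varepsilon)$.

Partition $\mathcal J$ into $P$ groups, each of size at least $J/(2P)$. The favorable events for different $j$ are disjoint, and the trials are initialized independently. A given group therefore receives no favorable trial with probability at most $\exp(-\ell^{3/2}/C)$. With probability $1-o(1)$, at least $P$ different sources are reached.

*5) Validation and resources.* By (18), the validation statistic equals $\sum_{j\in\mathcal J}(a_j^Ty)^4+O(\ell^{-2})$. Every favorable trial passes the threshold. Every vector that passes has $(a_j^Ty)^2\ge1-1/\ell$ for some $j\in\mathcal J$. The inner-product test thus removes exactly the duplicates.

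The number of batches is a power of $\ell$. If the iteration in step 1 is skipped, then $\delta^2\le P/N$ and $T=\tilde O(N^3/(P\lambda^2))$. Otherwise $J=P$ and $T=\tilde O(N^2/(\delta\lambda)^2)$. This is within a factor $\varepsilon^{-2}$ of the stated minimum, because $\delta^2>P/N$ or $\delta>\varepsilon$.

Only $\tilde O(NP)$ numbers are stored. Formula (1), applied to the symmetric part of $U^TV_i$ in factored form, takes $\tilde O(NP)$ operations per sample; its last term is applied once per batch. On the events above, all stored numbers are polynomially bounded and all tolerances are inverse polynomial in $N$. Rounding to $C\ell$ bits is therefore absorbed in the error bounds. ∎
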